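# SHARP PERFORMANCE BOUNDS FOR THE EMSRa METHOD OF AIRLINE SEAT ALLOCATION

Claude

*Autonomous unpublished manuscript*

This paper determines how much revenue can be lost by Belobaba's expected marginal seat revenue method (EMSRa) on a single flight leg, when fare class demands are independent and lower fares book first. If seats are divisible and demands have increasing failure rates, the method earns at least a fraction $\kappa=0.6484\ldots$ of the optimal expected revenue, whatever the fares, the capacity and the number of classes. The constant is the positive fixed point of the binary entropy function with natural logarithms, and it cannot be improved. For unrestricted demands and $n\ge2$ classes, the exact worst-case ratio is $1/(n-1)$. For any number of classes with coefficients of variation at most $c\le1$, it is $1-c/2$. We also settle a question of Brumelle and McGill about normal demands. For $k\ge2$, the EMSRa protection level for the $k$ highest classes is at most the optimal level for all normal demands if and only if the next fare is at least half the second-highest fare.

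An airline that sells one cabin at several fares must decide how many seats to withhold from each discount class. Littlewood (1972) solved this problem for two classes. Belobaba (1987, 1989) extended the rule by comparing the class now booking with each higher class separately and adding the resulting protection levels. This procedure, now called EMSRa, became one of the standard methods of revenue management.

The method is not optimal with three or more classes. Optimal policies were characterized by Curry (1990), Wollmer (1992), and Brumelle and McGill (1993). For continuous demands $X_1,X_2,\ldots$ and fares $f_1>f_2>\cdots$, the last of these papers shows that optimal protection levels are obtained from

$$f_{k+1}=f_1\Pr[X_1>p_1^*,\ X_1+X_2>p_2^*,\ \ldots,\ X_1+\cdots+X_k>p_k^*].\tag{1}$$

Brumelle and McGill compared the two solutions in examples with three classes and normal demands. They found that EMSRa always protected too few seats for the two upper classes, yet lost only about half a percent of revenue. They asked how the method performs with more classes, and whether it must underprotect when demands are normal.

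We study both questions in their model, whose assumptions are the following.

1. *One leg:* All classes draw on the same seats.
2. *Independence:* Class demands are independent and have known distributions.
3. *Booking order:* Classes book one after another, in increasing order of fare.
4. *Final sales:* There are no cancellations, no-shows or overbooking.

Some weaknesses of EMSRa are well known. Robinson (1995) showed that it can perform very poorly for general demand distributions; see also McGill and van Ryzin (1999). Talluri and van Ryzin (2004) explain that it ignores the pooling of classes with similar fares, and that it can overprotect as a result. Banciu, Ødegaard and Stanciu (2019) give distribution-free bounds for EMSR calculations with dependent demands. Revenue guarantees are available for other policies, including those of Ball and Queyranne (2009), Lan et al. (2008) and Arlotto et al. (2026). We know of no earlier work that determines the fraction of optimal revenue guaranteed by EMSRa itself.

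This paper makes four contributions.

1. We show that EMSRa earns at least as much, in expectation, as every partition of the cabin among the classes. This yields exact worst-case ratios in terms of the number of classes and in terms of the coefficient of variation.
2. For divisible seats and demands with increasing failure rates, we show that the worst-case ratio over all numbers of classes is the root $\kappa\in(0,1)$ of
$$\kappa=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa).\tag{2}$$
This is the main result. It covers every demand distribution with a log-concave density.
3. We show that EMSRa cannot overestimate $p_k^*$ when $f_{k+1}\ge f_2/2$ and the demands are normal, lognormal, exponential, or other convex increasing functions of normal variables. For $k\ge2$, every fare structure that violates this condition admits a normal counterexample.
4. We show that losses of half a percent do not persist with many classes. For censored normal demands with nominal coefficients of variation at most 0.4, the worst-case loss lies between 6.7% and 16%.

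Section 1 fixes notation. Section 2 derives a family of lower bounds on EMSRa revenue and the ratios that follow directly from it. Section 3 proves the main result. Section 4 compares the protection levels.

## 1. NOTATION AND ASSUMPTIONS

There are $C>0$ seats and $n$ classes, with fares $f_1>\cdots>f_n>0$. Class $n$ books first. The demands $X_j$ are nonnegative, with finite positive means $\mu_j$ and survival functions $u_j(x)=\Pr[X_j>x]$. Seats are treated as divisible. If capacity and demands are integers, then the EMSRa and optimal policies defined below sell only whole seats, so that case is included. A prime denotes a right derivative.

Under protection levels $p_0=0,p_1,\ldots,p_{n-1}$, a class $k$ that finds $s$ seats remaining buys

$$\min\{X_k,(s-p_{k-1})^+\}.\tag{3}$$

The optimal expected revenue from the $k$ highest classes satisfies $V_0=0$ and

$$V_k(s)=E\max_{0\le a\le\min\{s,X_k\}}\{f_ka+V_{k-1}(s-a)\}.\tag{4}$$

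Each $V_k$ is concave, and rule (3) attains (4) with $p_k^*=\inf\{s\ge0:V_k'(s)\le f_{k+1}\}$ (Brumelle and McGill 1993).

For $y\ge0$, let $q_j(y)$ be the length of the interval $\{x\ge0:f_ju_j(x)>y\}$. This is the number of seats that Littlewood's rule protects for class $j$ against a fare $y$. The function $q_j$ is nonincreasing and right-continuous, and it vanishes for $y\ge f_j$. We write $q_j(y-)$ for its left limit, with $q_j(0-)=q_j(0)$. Put

$$P_k(y)=\sum_{j\le k}q_j(y),\qquad p_k^a=P_k(f_{k+1}).\tag{5}$$

The $p_k^a$ are the EMSRa protection levels. Let $R_k(s)$ be the expected revenue that they earn from the $k$ highest classes with $s$ seats. The *worst-case ratio* for a family of instances is the infimum of $R_n(C)/V_n(C)$ over that family.

We also use the deterministic bound

$$L(C)=\max\Big\{\sum_jf_ja_j:\ \sum_ja_j\le C,\ 0\le a_j\le\mu_j\Big\}.\tag{6}$$

The expected sales of any policy, even a clairvoyant one, are feasible in (6). Hence $V_n(C)\le L(C)$.

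## 2. THE EMSRa REVENUE FUNCTION

The function $R_k$ need not be concave, but each EMSRa decision is optimal against a concave approximation to future revenue. This remains true when all fares and marginal values are transformed by the same increasing function. Section 3 depends on that freedom.

### 2.1. A Family of Lower Bounds

Fix a strictly increasing Lipschitz function $\varphi$ with $\varphi(0)=0$, and a cutoff $\lambda\in[0,f_n]$. Let $\bar P_k(y)$ equal $P_k(y)$ for $y\ge\lambda$ and $P_k(\lambda-)$ for $y<\lambda$. Define

$$U_k(s)=\int_0^\infty\min\{s,\bar P_k(y)\}\,d\varphi(y),$$

$$B_k(s)=E\max_{0\le a\le\min\{s,X_k\}}\{\varphi(f_k)a+U_{k-1}(s-a)\}.$$

The function $U_k$ is concave and nondecreasing, and $U_k'(x)$ is the $d\varphi$-measure of $\{y:\bar P_k(y)>x\}$. Thus, for $y\ge\lambda$,

$$U_k'(x)\ge\varphi(y)\ \text{ if }x<P_k(y),\qquad U_k'(x)\le\varphi(y)\ \text{ if }x\ge P_k(y).\tag{7}$$

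Let $R_k^\varphi(s)$ be the expected revenue when the original levels (5) are used but each class $j$ pays $\varphi(f_j)$.

**Lemma 1.**

a. *If $U_k(s)\le B_k(s)+\varepsilon_k$ for all $s\ge0$ and all $k$, where the $\varepsilon_k$ are constants, then*

$$R_k^\varphi(s)\ge B_k(s)-\sum_{j<k}\varepsilon_j\ge U_k(s)-\sum_{j\le k}\varepsilon_j.$$

b. *Fix $k$ and $s$, and write $f=f_k$ and $u=u_k$. There are $y\ge\lambda$ and $a\in[q_k(y),q_k(y-)]$, with $s-a\ge P_{k-1}(y)$, such that for every $h\in[0,s-a]$,*

$$\begin{aligned}U_k(s)-B_k(s)\le{}&\int_0^a[\varphi(fu(x))-\varphi(f)u(x)]\,dx\\&-\int_0^hu(a+\xi)[\varphi(f)-U_{k-1}'(s-a-\xi)]\,d\xi.\end{aligned}\tag{8}$$

**Proof.** By (7) with $y=f_k$, the EMSRa sale $a=\min\{X_k,(s-p^a_{k-1})^+\}$ attains the maximum in $B_k$. By independence, $R_k^\varphi(s)=E[\varphi(f_k)a+R_{k-1}^\varphi(s-a)]$. Part a follows by induction.

For part b, take

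$$y=\min\{v\ge\lambda:P_k(v)\le s\},\qquad a=\min\{q_k(y-),\,s-P_{k-1}(y)\}.$$

These satisfy the stated constraints. We claim that for all $v\ge0$,

$$\min\{s,\bar P_k(v)\}\le\min\{a,q_k(v)\}+\min\{s-a,\bar P_{k-1}(v)\}.\tag{9}$$

For $v\ge y$, both sides equal $P_k(v)$. For $v<y$, the first term on the right is $a$. If also $s-a\le\bar P_{k-1}(v)$, the right side is $s$. Otherwise $s-a>P_{k-1}(y-)$, so $a=q_k(y-)$ and $s>P_k(y-)$. This forces $y=\lambda$, and the right side is then $\bar P_k(v)$. The claim follows.

Integrating (9) gives

$$U_k(s)\le\int_0^a\varphi(fu(x))\,dx+U_{k-1}(s-a).$$

The sale $\min\{X_k,a+h\}$ is feasible in $B_k$, and $U_{k-1}$ is nondecreasing. Therefore

$$B_k(s)\ge\varphi(f)\int_0^au(x)\,dx+U_{k-1}(s-a)+\int_0^hu(a+\xi)[\varphi(f)-U_{k-1}'(s-a-\xi)]\,d\xi.$$

Subtraction yields (8). ∎

Write $\Pi_k$ for $U_k$ in the case $\varphi(y)=y$, $\lambda=0$.

**Corollary 1.** *For any $a_1,\ldots,a_k\ge0$ with sum at most $s$,*

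$$R_k(s)\ge E\max_{0\le a\le\min\{s,X_k\}}\{f_ka+\Pi_{k-1}(s-a)\}\ge\Pi_k(s)\ge\sum_{j\le k}f_jE\min\{a_j,X_j\}.\tag{10}$$

**Proof.** With $h=0$, the right side of (8) vanishes. Lemma 1 therefore applies with all $\varepsilon_k=0$. For the last inequality, integrate $\min\{s,P_k(y)\}\ge\sum_{j\le k}\min\{a_j,q_j(y)\}$ over $y$. ∎

Thus EMSRa does at least as well as every partition of the cabin. The reasoning is that of one-step policy improvement. A related argument is used by Chen and Homem-de-Mello (2010) to show that re-solving a stochastic allocation model cannot reduce expected revenue.

### 2.2. Exact Ratios for General Demands

**Theorem 1.**

a. *For $n\ge2$ classes and unrestricted demand distributions, the worst-case ratio is $1/(n-1)$.*

b. *If $E(X_j-\mu_j)^+\le\delta\mu_j$ for all $j$, then $R_n(C)\ge(1-\delta)L(C)$.*

c. *Over all numbers of classes and all demands with coefficients of variation at most $c>0$, the worst-case ratio is $1-c/2$ for $c\le1$ and $1/(1+c^2)$ for $c\ge1$.*

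**Proof.** For part a, the last inequality in (10) gives

$$V_{n-1}(s)\le\sum_{j<n}f_jE\min\{s,X_j\}\le(n-1)\Pi_{n-1}(s).$$

Comparing (4) with the first inequality in (10), we obtain $V_n(C)\le(n-1)R_n(C)$.

For sharpness, let $C=X_n=1$ and $f_n=1+\varepsilon$. For $j<n$, let $X_j$ be 1 with probability $1/f_j$ and 0 otherwise. EMSRa sells the seat to class $n$. Refusing class $n$ and accepting the first later request earns

$$\sum_{j<n}\ \prod_{j<i<n}(1-1/f_i),$$

which tends to $n-1$ as $f_{n-1}\to\infty$. Now let $\varepsilon\to0$.

In part b, the hypothesis says that $E\min\{\mu_j,X_j\}\ge(1-\delta)\mu_j$. By concavity, $E\min\{a,X_j\}\ge(1-\delta)a$ for $0\le a\le\mu_j$. Apply (10) to an optimal solution of (6).

For part c we use a case of the moment bound of Scarf (1958). Scale a demand $X$ to have mean 1. Then $E(X-1)^+=E|X-1|/2\le c/2$. If $b=1+c^2\ge2$, the inequality $\min\{x,1\}\ge(2bx-x^2)/b^2$ for $x\ge0$ gives $E\min\{X,1\}\ge1/b$. Both guarantees now follow from part b.

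For sharpness, let $X$ have mean 1 and take two values $x_-<1<x_+$, the larger with probability $\pi$. Create $N$ classes with independent demands distributed as $X/N$ and distinct fares in $[1,1+\varepsilon]$. Add a class with demand 1 and fare $\pi(1+\varepsilon)<1$, and let $C=1$. EMSRa protects $x_-$ seats against this last class, so it earns at most

$$(1+\varepsilon)[x_-+\pi(1-x_-)]=(1+\varepsilon)E\min\{X,1\}.$$

By the law of large numbers, refusing the last class earns at least $1-o(1)$ as $N\to\infty$. Choose $x_\pm=1\pm c$ when $c\le1$, and $x_-=0$, $x_+=1+c^2$ when $c\ge1$. ∎

## 3. DEMANDS WITH INCREASING FAILURE RATES

A nonnegative demand $X$ has an *increasing failure rate* (IFR) if $-\ln\Pr[X>x]$ is a convex function from the real line to $[0,\infty]$. All log-concave densities on $[0,\infty)$ have this property. Examples are uniform and exponential densities, gamma densities with shape at least 1, and normal densities conditioned to be positive.

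An IFR demand satisfies $E\min\{\mu,X\}\ge(1-1/e)\mu$ (Barlow and Proschan 1975). Theorem 1 therefore gives $R_n(C)\ge(1-1/e)L(C)$. A single exponential class with mean $C$ shows that this comparison with $L$ cannot be improved.

To find the exact ratio to $V_n$, we use Lemma 1 with a nonlinear $\varphi$. The resulting errors $\varepsilon_k$ can be absorbed unless class $k$ is more dispersed than all higher classes combined. A class that dispersed also reduces the optimal revenue, and we show that this reduction covers the remaining errors.

### 3.1. The Transformed Fares

The right side of (2) is strictly concave and vanishes at 0. Its values at 0.648 and 0.649 are $0.6486\ldots$ and $0.6480\ldots$. Hence the positive root is unique, and $0.648<\kappa<0.649$. Put

$$\nu=1/\kappa,\qquad\zeta=1/(1-\kappa).$$

The bounds on $\kappa$ imply

$$2\kappa-1<0.298,\quad\nu<1.544,\quad\ln\nu>0.432,\quad\kappa+\ln\nu>1.081,\quad\ln\zeta<1.047.\tag{11}$$

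Define

$$\beta(y)=\begin{cases}1/y+\ln y-\kappa\,[\ln(y/\nu)]^+&\text{for }1\le y\le\zeta,\\1&\text{otherwise,}\end{cases}$$

and set

$$\varphi(y)=y\beta(y),\qquad g(y)=[\beta(y)-1/y]^+,\qquad\Gamma(y)=\varphi(y)-y+\kappa(y-\nu)^+.\tag{12}$$

Equation (2) says exactly that $\beta(\zeta)=1$. Thus $\beta$ is continuous. It increases on $[1,\nu]$ and decreases on $[\nu,\zeta]$, so $\beta\ge1$ everywhere. The function $g$ is nondecreasing, vanishes on $(0,1]$, and has $g(\zeta)=\kappa$. For $f>\nu$, write

$$\ell=\ln(f/\nu),\qquad d(f)=\int_1^f[\beta(v)-\beta(f)]^+dv.$$

**Lemma 2.**

a. *$\varphi'\ge3/4$, and $\beta(v)-\beta(f)\le0.298\ln(f/v)$ for $0<v\le f$.*

b. *$\int_0^fg(v)\,dv\ge\Gamma(f)$, with equality for $f\le\zeta$.*

c. *For $f>\nu$, we have $d(f)<0.047$ and $d(f)\le0.56\min\{\ell,0.29\}^2$.*

d. *For $f>\nu$, we have $\Gamma(f)/f\ge2d(f)$.*

**Proof.** On $(1,\nu)$ we have $\varphi'=g+1$. On $(\nu,\zeta)$ we have $\varphi'=g+1-\kappa\ge\ln\nu+1-\kappa>3/4$. Outside $[1,\zeta]$ we have $\varphi'=1$. The function $\beta$ decreases only on $(\nu,\zeta)$, where $v\beta'(v)=1-\kappa-1/v\ge1-2\kappa$. This proves part a.

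The same formulas give $\Gamma'=g$ below $\zeta$ and $\Gamma'=\kappa\le g$ above it. This proves part b.

Since $\Gamma(\zeta)=\zeta-2$, part b gives

$$d(f)\le\int_1^\zeta(\beta-1)\,dv=\Gamma(\zeta)+\ln\zeta-(\zeta-1)=\ln\zeta-1<0.047.$$

As $0.047<0.56(0.29)^2$, it remains for part c to consider $\ell\le0.29$. On $[1,\nu]$ the function $\beta$ is convex and so lies below its chord. By (11), $\beta(v)\le\beta(\nu)-0.149(\nu-v)$ there. Also $\beta(\nu)-\beta(f)\le0.298\,\ell$. The contribution of $[1,\nu]$ to $d(f)$ is therefore at most

$$\frac{(0.298\,\ell)^2}{2(0.149)}=0.298\,\ell^2.$$

By part a, the contribution of $[\nu,f]$ is at most $0.298\,\nu(e^\ell-1-\ell)$. For $\ell\le0.29$ we have $e^\ell-1-\ell\le0.56\,\ell^2$, so this contribution is at most $0.258\,\ell^2$. Part c follows.

Finally, $\Gamma(f)/f=g(f)-(1-\kappa)$ for $f\ge\nu$. This is nondecreasing and exceeds $0.081$ at $\ell=0$. At $\ell=0.1$ it exceeds $0.081+0.1(1-\kappa)>0.116$. By part c, $2d(f)\le0.012$ for $\ell\le0.1$, and $2d(f)<0.094$ always. This proves part d. ∎

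### 3.2. The Contribution of One Class

In this subsection all demands are IFR, all fares are at least 1, the cutoff is $\lambda=1$, and $\varphi$ is given by (12).

Fix a class and omit its subscript. The function

$$t\mapsto q(fe^{-t})=\sup\{x:-\ln u(x)<t\}$$

is finite, nondecreasing and concave on $t>0$. Hence

$$q(y)=x_0+\int_y^f\frac{w(v)}v\,dv\qquad(0<y<f),\tag{13}$$

where $x_0$ is the lower endpoint of the demand distribution and $w$ is nonnegative and nondecreasing. For an exponential demand, $x_0=0$ and $w$ is constant and equal to the mean.

Since $q(y)$ is the length of $\{x\ge0:fu(x)>y\}$, we have the change of variables

$$\int_0^\infty\Psi(fu(x))\,dx=x_0\Psi(f)+\int_0^f\frac{\Psi(v)}v\,w(v)\,dv\tag{14}$$

for every measurable $\Psi$ with $\Psi(0)=0$ and $\Psi(v)/v$ bounded.

For class $k$, define

$$m_k=w_k(1/2),\qquad A_k=\int_0^\infty[\varphi(f_ku_k(x))-1]^+dx-\mu_k\Gamma(f_k).\tag{15}$$

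The number $m_k$ measures the dispersion of the demand. Call class $k$ *dominant* if $f_k>\nu$ and $m_k>\sum_{j<k}m_j$.

**Lemma 3.** *Every class has $A_k\ge0$. If $f_k>\nu$, then*

$$A_k\ge\int_1^{f_k}[\beta(v)-\beta(f_k)]^+\,[w_k(v)-m_k]\,dv.\tag{16}$$

**Proof.** Put $\gamma=\Gamma(f)/f$. By (14),

$$A=x_0f\,[g(f)-\gamma]+\int_0^f[g(v)-\gamma]\,w(v)\,dv.$$

The first term is nonnegative, by Lemma 2b and the monotonicity of $g$. The function $T(z)=\int_z^f(g-\gamma)\,dv$ is concave, with $T(0)\ge0=T(f)$. It is therefore nonnegative on $[0,f]$. Any nonnegative nondecreasing weight is, almost everywhere, a mixture of indicators of intervals $(z,f)$. So $g-\gamma$ has a nonnegative integral against every such weight, and $A\ge0$.

Now let $f>\nu$, and put $\tilde g(v)=g(v)-[\beta(v)-\beta(f)]^+$. This function vanishes for $v\le1$ and equals $\min\{g(v),\beta(f)-1/v\}$ for $v\ge1$, so it is nondecreasing. Hence $\tilde T(z)=\int_z^f(\tilde g-\gamma)\,dv$ is concave. By Lemma 2d,

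$$\tilde T(1/2)=T(0)+\gamma/2-d(f)\ge0.$$

Thus $\tilde T\ge0$ on $[1/2,f]$.

Write $w=\min\{w,m\}+(w-m)^+$. Both terms are nonnegative and nondecreasing, and the second vanishes on $(0,1/2]$. Therefore

$$\int_0^f(g-\gamma)\min\{w,m\}\,dv\ge0,\qquad\int_0^f(\tilde g-\gamma)(w-m)^+dv\ge0.$$

Adding these inequalities gives (16). ∎

**Lemma 4.** *For every $s\ge0$,*

$$U_k(s)-B_k(s)\le\begin{cases}A_k+m_kd(f_k)&\text{if class }k\text{ is dominant,}\\A_k&\text{otherwise.}\end{cases}$$

**Proof.** Take $y\ge1$ and $a$ from Lemma 1b. The first integrand in (8) is $fu\,[\beta(fu)-\beta(f)]$. If $f\le\nu$, it is nonpositive. If $y\ge f$, then $a\le x_0$ and it vanishes on $[0,a)$. In either case, take $h=0$ and use $A_k\ge0$.

Assume now that $f>\nu$ and $y<f$. Then $a=q(y)$. By (14) and (16), the first integral in (8) is

$$\int_y^f[\beta(v)-\beta(f)]\,w(v)\,dv\le A_k+mI,\qquad I=\int_y^f[\beta(v)-\beta(f)]^+dv.\tag{17}$$

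Since $I\le d(f)$, the choice $h=0$ proves the lemma for a dominant class. It also proves the lemma when $m=0$.

It remains to treat $0<m\le\sum_{j<k}m_j$. Put $\rho=f/y$ and $h=m\ln\min\{2,\rho\}$. For $1\le r\le\min\{2,\rho\}$, representation (13) gives

$$q(y/r)\ge a+m\ln r,\qquad P_{k-1}(y)\ge P_{k-1}(yr)+m\ln r.$$

The first inequality uses $y/r\ge1/2$, and the second uses $yr\le f$. In particular, $h\le s-a$.

Let $\xi=m\ln r<h$. The first inequality, applied at values slightly larger than $r$, gives $fu(a+\xi)\ge y/r$. The second, with (7), gives $U_{k-1}'(s-a-\xi)\le\varphi(yr)$. Since $\varphi'\ge3/4$, the second integral in (8) is at least $mG$, where

$$G=\frac{3y}{4\rho}\int_1^{\min\{2,\rho\}}\frac{\rho-r}{r^2}\,dr.$$

If $\rho\le2$, then $G\ge\frac38\,y(\rho-1-\ln\rho)$, while Lemma 2a gives $I\le0.298\,y(\rho-1-\ln\rho)$. If $\rho>2$, then

$$G=\frac{3y}4\Big(\frac12-\frac{\ln2}\rho\Big)\ge\frac38(1-\ln2)>0.11,$$

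while $I<0.047$. In both cases $G\ge I$, and the lemma follows from (8) and (17). ∎

### 3.3. An Upper Bound on Optimal Revenue

The next lemma sharpens the deterministic bound by the newsvendor cost of a single class. For $f_k>\nu$, define

$$J_k=\mu_k(f_k-\nu)-\int_0^\infty[f_ku_k(x)-\nu]^+dx.$$

Let $J$ be the largest of these numbers, or 0 if no fare exceeds $\nu$.

**Lemma 5.** *For IFR demands and arbitrary fares,*

$$V_n(C)\le\nu C+\sum_j\mu_j(f_j-\nu)^+-J.\tag{18}$$

*Moreover, $\kappa J_k\ge\frac23m_k\ell_k$ whenever $\ell_k=\ln(f_k/\nu)>0$.*

**Proof.** Put $\hat V_j=\sup_{s\ge0}\{V_j(s)-\nu s\}$. By (4),

$$\hat V_j\le\hat V_{j-1}+\mu_j(f_j-\nu)^+.\tag{19}$$

This proves (18) if no fare exceeds $\nu$.

Otherwise, fix $k$ with $f_k>\nu$, and put $\bar\mu=\sum_{j<k}\mu_j$. Count $f_k$ for each seat sold, and count the additional $f_j-f_k$ for each unit of demand in a class $j<k$. This gives

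$$V_k(s)\le\sum_{j<k}(f_j-f_k)\mu_j+f_kE\min\{s,X_1+\cdots+X_k\}.$$

By independence and Jensen's inequality, the right side is at most

$$\sum_{j<k}f_j\mu_j+f_kE\min\{s-\bar\mu,X_k\}.$$

The supremum of $f_kE\min\{a,X_k\}-\nu a$ over real $a$ is $\int_0^\infty(f_ku_k-\nu)^+dx$. Consequently,

$$\hat V_k\le\sum_{j\le k}\mu_j(f_j-\nu)-J_k.$$

Applying (19) to classes $k+1,\ldots,n$ proves (18).

For the last assertion, apply (14) to the function $\Psi(v)=(1-\nu/f_k)v-(v-\nu)^+$, which is nonnegative on $[0,f_k]$. We obtain

$$J_k\ge m_k\int_{1/2}^{f_k}\frac{\Psi(v)}v\,dv=m_k\Big[\nu\ell_k-\frac{1-e^{-\ell_k}}2\Big]\ge m_k\ell_k\Big(\nu-\frac12\Big).$$

Finally, $\kappa(\nu-\frac12)=1-\kappa/2>2/3$. ∎

### 3.4. The Exact Ratio

**Theorem 2.** *If all demands are IFR, then $R_n(C)\ge\kappa V_n(C)$ for every number of classes, all fares and every capacity. No larger constant is valid, even for exponential demands.*

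**Proof.** If $P_n(0)\le C$, the capacity covers the largest possible total demand, and EMSRa accepts every request. Otherwise $\lambda=\min\{y:P_n(y)\le C\}$ is positive. Rescale the fares so that $\lambda=1$. Then $P_n(1)\le C\le P_n(1-)$.

A class with fare $f_k<1$ faces the protection level $P_n(f_k)>C$ and buys nothing. Thus $R_n(C)=R_K(C)$, where $K$ is the number of classes with fares at least 1. Section 3.2 applies to these $K$ classes. Since $\varphi(1)=1$, definition (15) gives

$$U_K(C)=C+\sum_{k\le K}\int_1^\infty q_k\,d\varphi=C+\sum_{k\le K}[A_k+\mu_k\Gamma(f_k)].$$

Let $D$ be the sum of $m_kd(f_k)$ over the dominant classes. By Lemmas 1a and 4,

$$R_K^\varphi(C)\ge C+\sum_{k\le K}\mu_k\Gamma(f_k)-D.$$

Class $k$ buys at most $\mu_k$ seats on average, and $\varphi(f_k)\ge f_k$. Restoring the true fares therefore costs at most $\sum_k\mu_k[\varphi(f_k)-f_k]$. By (12) and (18),

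$$R_n(C)\ge\kappa\Big[\nu C+\sum_k\mu_k(f_k-\nu)^+\Big]-D\ge\kappa V_n(C)+\kappa J-D.\tag{20}$$

We must show that $D\le\kappa J$. For $x>0$, let $M(x)$ be the sum of $m_k$ over the dominant classes with $\ell_k>x$. If there are any, let $k$ be the largest index among them. Dominance and Lemma 5 give

$$M(x)\le2m_k\le\frac{3\kappa J}{\ell_k}\le\frac{3\kappa J}x.$$

By Lemma 2c,

$$D\le\int_0^{0.29}1.12\,x\,M(x)\,dx\le(1.12)(0.29)(3)\,\kappa J\le\kappa J.$$

Together with (20), this proves the guarantee.

For sharpness, take an integer $r\ge2$ and put

$$h=\frac{\ln\zeta}r,\qquad y_i=\zeta e^{-ih},\qquad b_i=(1-h)^{-i}\qquad(i=0,\ldots,r).$$

Form $r+1$ groups of $N$ classes each. The classes in group $i$ have distinct fares in $[y_i,(1+1/N)y_i]$ and independent exponential demands with equal means. The total mean is 1 in group 0 and $b_i-b_{i-1}=hb_i$ in group $i\ge1$. The capacity is $C=h\sum_{i=0}^rb_i$.

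An exponential class has $q(y)=\mu\ln(f/y)$ for $y<f$. As $N\to\infty$, the protection levels facing group $i$ therefore converge uniformly to $h\sum_{j<i}b_j$. The total demand in each group converges to its mean. Working from group $r$ to group 0, we see that the sales to group $i$ converge to $hb_i$. Hence the EMSRa revenue tends to $\sum_ihb_iy_i$. By the law of large numbers, fixed allotments to the groups earn the deterministic bound (6) in the same limit.

Now let $r\to\infty$. The EMSRa revenue tends to $\zeta\ln\zeta$, and the capacity tends to $\zeta-1$. For $y<\zeta$, the total mean demand at fares above $y$ tends to $\zeta/\max\{y,1\}$. The optimal revenue therefore tends to

$$\int_0^\zeta\min\{\zeta-1,\zeta/y\}\,dy=\zeta\,[1+\ln(\zeta-1)].$$

The limiting ratio is $\ln\zeta/[1+\ln(\zeta-1)]$. Since $\zeta-1=\kappa\zeta$, equation (2) shows that this equals $\kappa$. ∎

## 4. COMPARISON OF PROTECTION LEVELS

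We now turn to the direction of the error in $p_k^a$. For a random variable $Y$ and numbers $\alpha,\rho\in(0,1)$, put

$$Q(Y,\alpha)=\inf\{x:\Pr[Y>x]\le\alpha\}.$$

Let $Y^{[\rho]}$ have survival function $\min\{1,\Pr[Y>x]/\rho\}$, so that $Q(Y^{[\rho]},\alpha)=Q(Y,\rho\alpha)$. With independent summands, define

$$Y_1=X_1,\qquad Y_{k+1}=Y_k^{[f_{k+1}/f_k]}+X_{k+1}.$$

Then

$$p_k^*=Q(Y_k,f_{k+1}/f_k),\qquad p_k^a=\sum_{j\le k}Q(X_j,f_{k+1}/f_j).\tag{21}$$

The second identity restates (5). For the first, set $V_k'=\infty$ on the negative axis. Differentiating the revenue under rule (3) gives

$$\min\{f_{k+1},V_{k+1}'(s)\}=E\min\{f_{k+1},V_k'(s-X_{k+1})\}.$$

By induction, $\min\{f_k,V_k'(s)\}=f_k\Pr[Y_k>s]$, and the identity follows.

For continuous demands, the first formula in (21) is the solution of (1). In this section we also admit ordinary normal demands, which can be negative. Their protection levels are defined by (21), or equivalently by (1) and the EMSRa equations.

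### 4.1. Convex Functions of Normal Variables

Let $Z$ be standard normal, with distribution function $\Phi$. Let $\mathcal G$ be the family of random variables distributed as $H(Z)$ for a finite, convex, nondecreasing function $H$. These are the variables that are at least as right-skewed as the normal in the sense of van Zwet (1964).

We use the inequality of Ehrhard (1983). If $\mathbb P$ is standard Gaussian measure on $\mathbb R^d$, the sets $S_1,S_2$ are closed and convex with positive measure, and $0<\theta<1$, then

$$\Phi^{-1}\big(\mathbb P(\theta S_1+(1-\theta)S_2)\big)\ge\theta\,\Phi^{-1}(\mathbb P(S_1))+(1-\theta)\,\Phi^{-1}(\mathbb P(S_2)).$$

Part a of the next lemma is a known consequence. It underlies, for example, the lower-tail bounds of Paouris and Valettas (2018).

**Lemma 6.**

a. *Every finite convex function of a standard normal vector belongs to $\mathcal G$. In particular, $\mathcal G$ is closed under independent sums.*

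b. *If $Y\in\mathcal G$, then $Y^{[\rho]}\in\mathcal G$.*

c. *If $X,Y\in\mathcal G$ are independent and $1/2\le\alpha<1$, then $Q(X+Y,\alpha)\ge Q(X,\alpha)+Q(Y,\alpha)$.*

**Proof.** For part a, let $F$ be the convex function, and put

$$H(z)=\inf\{t:\mathbb P(F\le t)\ge\Phi(z)\}.$$

Then $H$ is nondecreasing, and $H(Z)$ has the distribution of $F$. Apply Ehrhard's inequality to $S_i=\{F\le H(z_i)\}$. By convexity of $F$,

$$\mathbb P\big(F\le\theta H(z_1)+(1-\theta)H(z_2)\big)\ge\Phi(\theta z_1+(1-\theta)z_2).$$

Thus $H$ is convex.

For part b, define $\psi(z)>z$ by $1-\Phi(\psi(z))=\rho[1-\Phi(z)]$. If $Y$ is distributed as $H(Z)$, then $Y^{[\rho]}$ is distributed as $H(\psi(Z))$. It suffices to show that $\psi$ is convex. Let $\eta=(1-\Phi)/\Phi'$ be Mills' ratio. Differentiation gives

$$\psi'=\frac{\rho\,\Phi'(z)}{\Phi'(\psi)}=\frac{\eta(\psi)}{\eta(z)},\qquad(\ln\psi')'=\psi\psi'-z=\frac{\psi\eta(\psi)-z\eta(z)}{\eta(z)}.$$

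The derivative of $z\eta(z)$ is $(1+z^2)\eta(z)-z$. This is positive by the classical bound $\eta(z)>z/(1+z^2)$. Hence $\psi'$ is increasing.

For part c, write $X=H_1(Z_1)$ and $Y=H_2(Z_2)$ with independent standard normal $Z_1,Z_2$. Put $z=\Phi^{-1}(1-\alpha)\le0$ and $b_i=H_i'(z)\ge0$. By convexity,

$$X+Y\ge H_1(z)+H_2(z)+b_1(Z_1-z)+b_2(Z_2-z).$$

The right side is normal or constant, so

$$Q(X+Y,\alpha)\ge H_1(z)+H_2(z)+z\Big(\sqrt{b_1^2+b_2^2}-b_1-b_2\Big)\ge H_1(z)+H_2(z).$$

The last sum equals $Q(X,\alpha)+Q(Y,\alpha)$. ∎

Normal and lognormal variables belong to $\mathcal G$, as do censored normal variables $(\mu+\sigma Z)^+$. Normal variables conditioned to be positive belong to it by part b. Exponential variables are multiples of $Z_1^2+Z_2^2$ in distribution, so they and Erlang variables belong to it by part a.

**Theorem 3.** *Fix the fares and an index $k$ with $2\le k<n$. The following are equivalent:*

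a. *$f_{k+1}\ge f_2/2$.*

b. *$p_k^a\le p_k^*$ for all independent demands in $\mathcal G$.*

c. *$p_k^a\le p_k^*$ for all independent normal demands.*

*The equivalence also holds if the demands in statement c are censored at zero or conditioned to be positive.*

**Proof.** Assume a, and put $y=f_{k+1}$. By Lemma 6a and b, every $Y_j$ belongs to $\mathcal G$. For $2\le j\le k$ we have $1/2\le y/f_j<1$, so Lemma 6c gives

$$Q(Y_j,y/f_j)\ge Q(Y_{j-1},y/f_{j-1})+Q(X_j,y/f_j).$$

Summing over $j$ and using (21) proves b. Statement b implies each version of c.

Now suppose that $\alpha=f_{k+1}/f_2<1/2$, and put $z=\Phi^{-1}(1-\alpha)>0$. Consider first $X_1=Z_1$, $X_2=\varepsilon Z_2$ and $X_3=\cdots=X_k=0$. Let $W=Z_1^{[f_2/f_1]}$ and $x=Q(W,\alpha)$. By (21),

$$p_k^a=x+\varepsilon z,\qquad p_k^*=Q(W+\varepsilon Z_2,\alpha).$$

The survival function of $W$ is Lipschitz and has a negative derivative, say $-b$, at $x$. By dominated convergence,

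$$\Pr[W+\varepsilon Z_2>x+\varepsilon z/2]=\alpha-b\varepsilon z/2+o(\varepsilon).$$

For small $\varepsilon>0$, it follows that $p_k^*\le x+\varepsilon z/2<p_k^a$.

Fix such an $\varepsilon$. Independent summation and the map $Y\mapsto Y^{[\rho]}$ are continuous under convergence in distribution, and the quantiles in (21) are unique in this example. The strict inequality therefore survives giving $X_3,\ldots,X_k$ small positive variances. Adding constants to the demands shifts both protection levels equally. When these constants are large enough, the strict inequality also survives censoring or conditioning at zero. Thus every version of c fails. ∎

### 4.2. Examples

All the normal examples of Brumelle and McGill have $f_3/f_2\ge2/3$, which is within the range where Theorem 3 rules out overprotection. Their exponential counterexample has $f_3/f_2=1/4$.

A normal counterexample can be obtained from their own demand data. Take means 40 and 60, standard deviations 16 and 24, and fares $1$, $0.9$ and $0.3$. Then

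$$p_2^a=100+16\,\Phi^{-1}(0.7)+24\,\Phi^{-1}(2/3)\approx118.7.$$

Equation (1) implies $\Pr[X_1+X_2>p_2^*]\ge0.3$, and so

$$p_2^*\le100+\sqrt{832}\,\Phi^{-1}(0.7)\approx115.1.$$

Next consider revenue for censored normal demands $X=(\mu+\sigma Z)^+$ with nominal coefficient of variation $\sigma/\mu\le0.4$. Since $EX\ge\mu$, we have $E(X-EX)^+\le\sigma/\sqrt{2\pi}$. Theorem 1b then bounds the loss by 16% for any number of classes.

In the other direction, let $C=1$. Take $N$ classes with $\mu=1/N$, $\sigma=0.4/N$ and fares tending to 1. Add a class with fare 0.77 whose demand exceeds 1 with probability tending to 1. The protection against this class tends to

$$p=1+0.4\,\Phi^{-1}(0.23)\approx0.7045.$$

In the limit, EMSRa earns at most $p+0.77(1-p)<0.933$, while the optimal revenue tends to 1. The loss exceeds 6.7%.

### Remarks

a. The bound in Theorem 1b holds for every arrival order if EMSRa is implemented by nested booking limits. This follows from the known fact that low before high is the worst order for such limits (see Lan et al. 2008). To check it, let $T_k$ be the total sales to classes $k,\ldots,n$, subject to the limit $b_k=(C-p^a_{k-1})^+$, and put $T_{n+1}=b_{n+1}=0$. Every order satisfies $T_k\le\min\{b_k,T_{k+1}+X_k\}$. Low before high gives equality, so it maximizes each $T_k$. In any order, let $i$ be the first index with $T_i=b_i$. Classes $1,\ldots,i-1$ are never refused, so $T_1=b_i+\sum_{j<i}X_j$ is also maximal. The claim follows because revenue equals $f_1T_1-\sum_{k\ge2}(f_{k-1}-f_k)T_k$.

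b. Theorem 2 does not cover random integer demands. The Bernoulli demands in Theorem 1a show that no constant holds for all of them. Theorem 1c does apply. For example, Poisson demands with means at least $\mu\ge1$ give a ratio of at least $1-1/(2\sqrt\mu)$.

c. The examples that establish sharpness in Theorems 1c and 2 use many classes with nearly equal fares. They describe what can be guaranteed, and losses on a typical flight may be much smaller.

## 5. SUMMARY

For a single leg with independent demands booking from low to high, EMSRa does at least as well as every partition of the cabin. Table I collects the exact worst-case ratios obtained from this fact and its refinement.

**Table I. Worst-Case Ratio of EMSRa Revenue to Optimal Revenue**

| Demands | Number of classes | Ratio |
|---|---|---|
| Unrestricted | $n\ge2$ | $1/(n-1)$ |
| Coefficient of variation at most $c\le1$ | Any | $1-c/2$ |
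| Coefficient of variation at most $c$, with $c\ge1$ | Any | $1/(1+c^2)$ |
| IFR, with divisible seats | Any | $\kappa=0.6484\ldots$ |

For normal demands and $k\ge2$, the method is guaranteed not to overestimate $p_k^*$ exactly when $f_{k+1}\ge f_2/2$. We have bounded, but not determined, the worst-case loss for censored normal demands with a given coefficient of variation. The later EMSRb method is not covered by these results.
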